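# A hardness threshold for single-level reformulations of a two-stage robust facility location problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Two-stage Robustness, Location Problem, Polynomial Hierarchy, Hardness of Approximation*

## 1 Introduction

### 1.1 Problem statement

In a Facility Location Problem (FLP), facilities often have to be opened before demands are known. Lefebvre, Malaguti and Monaci [12] study a two-stage robust FLP in which each demand is low, nominal or high, and each client is either fully served or rejected. They move the uncertainty from the constraints to the objective. The resulting model still has three levels, because its uncertainty set remains discrete.

In this paper, we determine what is lost by going further, down to a single Mixed-Integer Linear Program (MILP) of polynomial size. If demands deviate by at most a fraction $\delta$, the answer is governed by

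$$\theta^*(\delta)=\Big(1+\delta+\frac{\delta}{1+\delta}\Big)^{-1}=\frac{1+\delta}{1+3\delta+\delta^2}.\tag{1}$$

When any number of clients may deviate, one MILP matches the optimum obtained by counting the margins of uncertain clients at a fraction $\theta^*(\delta)$ of their value. Matching any larger fraction is $\Sigma_3^p$-hard, and hence as hard as the exact decision problem. For the 25% deviations used in [12], the threshold is $20/29$.

We keep the notation of [12]. Site $i\in V_1$ has setup cost $f_i$ and capacity $q_i$. Client $j\in V_2$ pays $p_j$ per unit, and shipping one unit from $i$ to $j$ costs $t_{ij}$. All data are non-negative rationals. The demand of $j$ takes one of the values

$$d_j^-=(1-\delta_j)\bar d_j,\qquad d_j^0=\bar d_j>0,\qquad d_j^+=(1+\delta_j)\bar d_j,$$

whose *levels* are ordered as $-<0<+$. Throughout, $\delta\in(0,1)$ is a fixed rational, $0\le\delta_j\le\delta$, and $\theta^*=\theta^*(\delta)$. A client is *uncertain* if $\delta_j>0$ and *certain* otherwise.

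### 1.2 Two-stage robust modeling

A *design* is a vector $x\in X=\{0,1\}^{V_1}$. A *scenario* marks the low and the high clients, and belongs to

$$\Xi_\Gamma=\Big\{(l,h)\in\{0,1\}^{V_2}\times\{0,1\}^{V_2}:\ l_j+h_j\le1\ \ \forall j,\quad \sum_j(l_j+h_j)\le\Gamma\Big\}.$$

The budget $\Gamma$ is part of the input. A *recourse* ships amounts $s_{ij}\ge0$, with $\sum_js_{ij}\le q_ix_i$, so that each client receives either its exact demand or nothing. The *margin* of client $j$ is $\sum_i(p_j-t_{ij})s_{ij}$.

For $\theta\in(0,1]$, let $W_\theta(x,l,h)$ be the largest total margin of a recourse when the margins of uncertain clients are multiplied by $\theta$. No margin is negative in an optimal recourse, since clients can be rejected. We set

$$\mathrm{opt}_\theta(\Gamma)=\max_{x\in X}\Big\{\min_{(l,h)\in\Xi_\Gamma}W_\theta(x,l,h)-f^\top x\Big\}.$$

Up to its sign, the problem of [12] is $\mathrm{opt}_1(\Gamma)$.

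Setup costs can cancel revenues, so we measure accuracy by discounting margins. A number $E$ is a *$\theta$-estimate* if

$$\mathrm{opt}_\theta(|V_2|)\le E\le \mathrm{opt}_1(\Gamma).$$

It is a *uniform $\theta$-estimate* if

$$\max_{x\in X}\Big\{\theta\min_{(l,h)\in\Xi_{|V_2|}}W_1(x,l,h)-f^\top x\Big\}\le E\le \mathrm{opt}_1(\Gamma).$$

The first notion discounts only the uncertain clients, while the second discounts all of them. Since $W_\theta\ge\theta W_1$, the first implies the second. Both left-hand sides use the largest possible budget, which only strengthens a hardness result. If $f=0$ and $\Gamma=|V_2|$, a uniform $\theta$-estimate is an ordinary $\theta$-approximation of the optimal value.

The reformulation of [12] is generalized in [13], and a related Lagrangian method is given in [14, 17]. All of these keep a discrete uncertainty set. With cost uncertainty over a polytope, polynomially many recourse solutions suffice and single-level models exist [1, 10]. With discrete sets, exact $\Sigma_3^p$-hardness is known for general two-stage integer programs and for many combinatorial problems [7, 8, 15]. To our knowledge, these results cover neither this FLP nor its approximability. Inapproximability in the polynomial hierarchy was studied for other problems in [11, 18].

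Our contribution is the following.

- A $\theta^*$-estimate is the optimal value of a polynomial-size MILP (Theorem 2).
- Computing a $\theta$-estimate is $\Sigma_3^p$-hard for every fixed $\theta>\theta^*$ (Theorem 3).
- Computing a uniform $\theta$-estimate is $\Sigma_3^p$-hard for every fixed $\theta>\theta^*+44\delta^2$ (Theorem 3). Unless the polynomial hierarchy collapses, the best uniform ratio of a MILP constructed in polynomial time is thus $1-2\delta+O(\delta^2)$.

The next sub-section shows where (1) comes from. Section 2 derives the MILP, and Section 3 proves the lower bounds.

### 1.3 A small example

Consider one free site of capacity 60 and 45 clients, each with demand 3, 4 or 5. Every delivered unit earns 1, and $\Gamma=45$. Each scenario has at least 20 low clients, 15 nominal clients or 12 high clients. The site can therefore always be filled, and the worst-case profit is 60.

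Suppose now that the company reserves capacity for each client knowing only the frequencies of the three demands, and that these are $20/29$, $5/29$ and $4/29$. A client is served if its demand fits its reservation. Reserving 3, 4 or 5 units then earns $60/29$, $80/29$ or $100/29$ on average. In each case, a reserved unit earns $20/29=\theta^*(1/4)$.

This instance is easy to solve by inspection. Our lower bound builds instances in which a quantified formula decides whether reservations can follow the actual demands or only their frequencies.

## 2 Theoretical results

We first give a cost-uncertain reformulation in the spirit of [12] which needs no penalties. A *plan* reserves at most one demand level for each client. The set $Z(x)$ of plans consists of all binary $y_j^k$ and non-negative $s_{ij}^k$, for $k\in\{-,0,+\}$, such that

$$\sum_ky_j^k\le1\quad\forall j,\qquad \sum_is_{ij}^k=d_j^ky_j^k\quad\forall j,k,\qquad \sum_{j,k}s_{ij}^k\le q_ix_i\quad\forall i.\tag{2}$$

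The payoff of a plan is

$$\Pi(s,l,h)=\sum_{j,k}g_j^k\sum_i(p_j-t_{ij})s_{ij}^k,$$

where

$$g_j^-=l_j,\qquad g_j^0=1-h_j-\delta_jl_j,\qquad g_j^+=\frac{1+\delta_jh_j-\delta_jl_j}{1+\delta_j}.$$

**Theorem 1.** *For all $x\in X$ and $(l,h)\in\Xi_\Gamma$, we have $W_1(x,l,h)=\max_{(y,s)\in Z(x)}\Pi(s,l,h)$.*

*Proof.* If client $j$ is at level $\kappa$, then $g_j^k=d_j^\kappa/d_j^k$ for $\kappa\le k$, and $g_j^k=0$ otherwise. Given a plan, the shipments $\sum_kg_j^ks_{ij}^k$ therefore form a recourse of total margin $\Pi$. Conversely, a recourse becomes a plan with the same payoff if we reserve the actual level of each served client. □

**Remark 1.** The penalties proposed in [12, Theorem 2] can be too small, which is one reason to avoid them. Take one free site of capacity 4 and one client with demand $4\pm1$, and let $p=1$, $t=0$ and $\Gamma=1$. The worst-case profit is 0. In model (20) of [12], where $z^l\le l$ is dualized, the high scenario admits $y=z^h=z^l=1$, with profit $5-3=2$. The other two scenarios yield at least 3. A similar issue with the multipliers of [17] is discussed in [14].

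Let $\widehat\Xi_\Gamma$ be the continuous relaxation of $\Xi_\Gamma$, and define

$$R=\max_{x\in X}\Big\{\min_{(l,h)\in\widehat\Xi_\Gamma}\ \max_{(y,s)\in Z(x)}\Pi(s,l,h)-f^\top x\Big\}.\tag{3}$$

The next proof uses a standard minimax argument [1, 10], and the trade-off between budget and profit that is familiar from interdiction [3, 4]. The three demand levels enter through identity (4).

**Theorem 2.** *The number $R$ is the optimal value of a MILP which can be constructed in polynomial time. For every $\theta\in(0,\theta^*]$,*

$$\mathrm{opt}_\theta\big(\lfloor\Gamma/(1-\theta)\rfloor\big)\le R\le\mathrm{opt}_1(\Gamma).$$

*In particular, $R$ is a $\theta^*$-estimate. Moreover, an optimal design of (3) has net profit at least $R$ in every scenario of $\Xi_\Gamma$.*

*Proof.* The payoff is affine in $(l,h)$, with $2|V_2|+1$ coefficients that are linear in $s$. By the minimax theorem, the inner minimum and maximum of (3) can be exchanged once $Z(x)$ is replaced by its convex hull. By Carathéodory's theorem in the space of coefficients, convex combinations of $2|V_2|+2$ plans suffice.

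Multiply the constraints (2) of each plan by its weight $\alpha\in[0,1]$, and use $\alpha s$ as a variable. The remaining products $\alpha y_j^k$ and $\alpha x_i$ each have a binary factor, so they can be linearized exactly. Dualizing the linear program over $\widehat\Xi_\Gamma$ gives the MILP.

The upper bound and the last claim follow from Theorem 1, since $\Xi_\Gamma\subseteq\widehat\Xi_\Gamma$.

For the lower bound, fix $x$ and $(l,h)\in\widehat\Xi_\Gamma$. Substitution shows that

$$\delta_j\,g_j^-+\frac{\delta_j}{1+\delta_j}\,g_j^0+g_j^+=1.\tag{4}$$

Hence $\max_kg_j^k\ge\theta^*(\delta_j)\ge\theta$. For each uncertain client, choose a level $k_j$ with $g_j^{k_j}\ge\theta$, and take $k_j=0$ whenever possible. If $k_j\ne0$, then $g_j^0<\theta$, so $l_j+h_j>1-\theta$. Together with the nominal level for certain clients, these levels thus form a scenario $(l',h')$ with at most $\Gamma/(1-\theta)$ deviations.

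Take a recourse attaining $W_\theta(x,l',h')$ and turn it into a plan. Reserve level $k_j$ for each served uncertain client. Reserve level $+$ for each served certain client, for which $d_j^+=\bar d_j$ and $g_j^+=1$. All margins are non-negative, so the payoff of this plan at $(l,h)$ is at least $W_\theta(x,l',h')$. Minimizing over $(l,h)$ and maximizing over $x$ concludes the proof. □

## 3 Hardness results

We now show that the constant $\theta^*$ of Theorem 2 is a complexity threshold. Let

$$\bar\theta=\frac{\theta^*+22\delta}{1+22\delta}<1.$$

By (1), we have $1-\theta^*<2\delta$, and therefore $\bar\theta\le\theta^*+44\delta^2$.

**Theorem 3.** *Fix rationals $\delta\in(0,1)$ and $\theta\le1$. The following statements hold even if $\Gamma=|V_2|$, all uncertain clients have the same three demand values, and transportation costs are metric.*

1. *If $\theta>\theta^*$, computing a $\theta$-estimate is $\Sigma_3^p$-hard.*
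2. *If $\theta>\bar\theta$, computing a uniform $\theta$-estimate is $\Sigma_3^p$-hard.*
3. *If $\theta>\bar\theta$, approximating $\mathrm{opt}_1(\Gamma)$ within the factor $\theta$ is $\Pi_2^p$-hard on instances without setup costs.*

We reduce from the $\Sigma_3^p$-complete problem [16] of deciding a sentence

$$\Phi:\qquad\exists u\in\{0,1\}^r\ \ \forall a\in\{0,1\}^r\ \ \exists w\in\{0,1\}^r:\ \varphi(u,a,w),$$

where $\varphi$ is a Boolean formula. We say that $a$ *refutes* $u$ if no $w$ satisfies $\varphi(u,a,w)$.

The design will encode $u$, and the scenario will encode $a$. Certain clients will check that the company can exhibit a suitable $w$ whenever its reservations are correlated with the encoding of $a$. Parts 2 and 3 require these checking clients to earn only $O(\delta)$ times as much as the uncertain ones.

Codes were used for hardness in the polynomial hierarchy by Umans [18], and the representation of tests by conflicts is that of [6]. We rely on two published results.

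**Fact A** (list decoding [9]). *Given $N$ distinct points of $\mathbb F^2$, where $\mathbb F$ is a finite field, one can list all polynomials of degree at most $r$ whose graph contains more than $\sqrt{rN}$ of these points, in time polynomial in $N$, $r$ and $|\mathbb F|$.*

**Fact B** (proofs of proximity [2, 5]). *Fix $\eta>0$. Given a Boolean circuit, one can construct in polynomial time a list of tests, each depending on a constant number of input bits and auxiliary bits, with two properties. Every accepted input extends to an assignment passing all tests. If an assignment passes more than half of the tests, its input part differs from some accepted input in at most a fraction $\eta$ of the bits.*

### 3.1 Encoding the scenarios

Fix a rational $\varepsilon\in(0,1/12)$ and integers $d^-,d^0,d^+$ in the ratio $1-\delta:1:1+\delta$. For a reserved level $k$ and an actual level $\kappa$, let

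$$\gamma(k,\kappa)=d^\kappa/d^k\ \text{ if }\kappa\le k,\qquad\gamma(k,\kappa)=0\ \text{ otherwise.}$$

The probability vector $\pi^*=\theta^*\cdot\big(1,\ \delta,\ \delta/(1+\delta)\big)$ on the levels $(-,0,+)$ satisfies $\sum_\kappa\gamma(k,\kappa)\pi^*_\kappa=\theta^*$ for every $k$. It also satisfies $\pi^*_0+\pi^*_+<2\delta$.

We can therefore fix a prime $B\ge8$ and a map $c:\mathbb Z_B\to\{-,0,+\}$ whose frequencies $\pi_\kappa=|c^{-1}(\kappa)|/B$ satisfy

$$\sum_\kappa\gamma(k,\kappa)\pi_\kappa\le\theta^*+\varepsilon\quad\forall k,\qquad\qquad\pi_0+\pi_+\le2\delta.\tag{5}$$

Both $B$ and $c$ depend only on $\delta$ and $\varepsilon$.

Let $Q$ be the least power of $B$ with $Q\ge4r/\varepsilon^4$. Let $\mathbb F$ be the field of order $Q$, and let $\mathrm{Tr}:\mathbb F\to\mathbb Z_B$ be its trace, which is additive and surjective. A *block* is a pair $b=(e,z)\in\mathbb F^2$. The uncertain clients are the pairs $(b,m)\in J=\mathbb F^2\times\mathbb Z_B$. Each block thus has $B$ of them, and there are $n=BQ^2$ in total.

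For $a\in\{0,1\}^r$, let $P_a$ be the polynomial of degree less than $r$ with coefficient vector $a$. We define a symbol for each block and a level for each uncertain client by

$$\sigma_a(e,z)=\mathrm{Tr}\big(zP_a(e)\big),\qquad\xi_a(b,m)=c\big(\sigma_a(b)+m\big).$$

A *reservation* is a vector $o\in\{-,0,+\}^J$. It *detects* $a$ if, for some levels $k$ and $\kappa$,

$$\Big|\,\#\{j:o_j=k,\ \xi_a(j)=\kappa\}-\pi_\kappa\,\#\{j:o_j=k\}\,\Big|>\varepsilon n.\tag{6}$$

**Lemma 1.** *The following statements hold.*

1. *If $a\ne a'$, then $\sigma_a$ and $\sigma_{a'}$ agree on at most a quarter of the blocks.*
2. *For all $o$, $a$ and $b$, we have $\sum_{j\in b}\gamma(o_j,\xi_a(j))\ge(1-4\delta)B$.*
3. *If $o$ does not detect $a$, then $\sum_{j\in J}\gamma(o_j,\xi_a(j))\le(\theta^*+10\varepsilon)n$.*
4. *The strings detected by a given $o$ can be listed in polynomial time.*

*Proof.* 1. The two polynomials agree at fewer than $r$ points $e$. At any other $e$, the symbols agree for a fraction $1/B$ of the values $z$. Finally, $r/Q+1/B\le1/4$.

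2. Every block has exactly $\pi_\kappa B$ clients at level $\kappa$. A low client has $1-\gamma\le1-d^-/d^+\le2\delta$, whatever is reserved for it. By (5), there are at most $2\delta B$ other clients, and each has $1-\gamma\le1$.

3. Group the clients according to the nine pairs $(k,\kappa)$. Bound the size of each group by the negation of (6), and apply (5).

4. Fix $k$ and $\kappa$, and equip $\mathbb F\times\mathbb Z_B$ with the uniform probability measure. For $v,e\in\mathbb F$, define

$$\chi_v(z,m)=\mathbf 1\big[c(\mathrm{Tr}(zv)+m)=\kappa\big]-\pi_\kappa,\qquad A_e(z,m)=\mathbf 1\big[o_{((e,z),m)}=k\big].$$

If $v\ne v'$, the pair $(\mathrm{Tr}(zv)+m,\ \mathrm{Tr}(zv')+m)$ is uniform on $\mathbb Z_B^2$. The functions $\chi_v$ are therefore orthogonal, with squared norm $\pi_\kappa(1-\pi_\kappa)\le1/4$. Bessel's inequality gives $\sum_v\langle A_e,\chi_v\rangle^2\le1/4$ for each $e$.

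Mark the point $(e,v)$ if $|\langle A_e,\chi_v\rangle|\ge\varepsilon/2$. The number of marked points is $N\le Q/\varepsilon^2$.

Condition (6) says that the average over $e$ of $\langle A_e,\chi_{P_a(e)}\rangle$ exceeds $\varepsilon$ in absolute value. Each term has absolute value at most 1, so the graph of $P_a$ contains more than $\varepsilon Q/2\ge\sqrt{rN}$ marked points. We list all such polynomials by Fact A, and check (6) for those of the form $P_a$. □

Call a pair $(u,o)$ *valid* if no string detected by $o$ refutes $u$. The *word* of $(u,o)$ gives each block $b$ the *label* $(\sigma_u(b),(o_j)_{j\in b})$. Labels are written injectively with a constant number $\beta$ of bits.

**Lemma 2.** *One can construct in polynomial time $T\ge1$ tests, each on a constant number of word bits and auxiliary bits, with two properties. The word of a valid pair extends to an assignment passing all tests. An assignment passing more than half of the tests agrees with the word of some valid pair on all but at most $\varepsilon Q^2$ blocks.*

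*Proof.* A certificate for a word consists of $u$ and of one string $w$ for each detected $a$. By Lemma 1.4, it has polynomial length and can be checked in polynomial time.

Build a circuit whose input consists of a certificate and of enough copies of the word to fill at least half of the input. The circuit checks that the copies are equal and that the certificate is correct. Apply Fact B with $\eta=\varepsilon/(2\beta)$. In the resulting tests, identify all copies of each word bit, and regard the certificate bits as auxiliary.

The first property is immediate. If more than half of the tests are passed, the word differs from that of a valid pair in at most $2\eta\beta Q^2=\varepsilon Q^2$ bits. □

### 3.2 The instance

Every client of $J$ has demand values $d^-,d^0,d^+$. We add two kinds of certain clients, each of which asserts the values of some bits.

- There is one *label client* for each block and each possible label. It asserts that the block has this label, and its revenue is $18\delta B$.
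- There is one *test client* for each test and each passing assignment of the bits of this test. It asserts this assignment, and its revenue is $4\delta n/T$.

Two certain clients *conflict* if they belong to the same test or if their assertions contradict each other. In particular, any two label clients of one block conflict.

The sites, and the clients that each of them is *near*, are as follows.

| Site | Capacity | Setup cost | Near clients |
|---|---|---|---|
| $S_j^k$, for $j\in J$ and each level $k$ | $d^k$ | 0 | $j$, and the label clients of its block with $o_j\ne k$ |
| *paid site* $(b,\sigma)$, for each block $b$ and $\sigma\in\mathbb Z_B$ | 1 | $8\delta B$ | the label clients of $b$ with symbol $\sigma$ |
| one site per conflicting pair | 1 | 0 | the two clients of the pair |
| one site per test client | 1 | 0 | that client |

TAB. 1: Sites of the instance

The demand of a certain client is the total capacity of its near sites. Its near connections cost nothing, and its price is its revenue divided by its demand.

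An uncertain client $j$ pays $1/d^-$ per unit, and shipping to it from $S_j^k$ costs $1/d^--1/d^k$. Each unit from this site thus has margin $1/d^k$.

Every other connection has a unit cost larger than the revenue of any client in any scenario. Since $B$ is constant, the construction takes polynomial time.

Capacities and demands are integers, so some optimal recourse has integer shipments. It uses near connections only, because any other connection would make a margin negative. We consider only such recourses. In them, a served certain client needs all its near sites to be open, and it exhausts them. In particular, conflicting clients are never both served.

**Lemma 3.** *If $\Phi$ is true, there is a design of cost $8\delta n$ for which every scenario admits a recourse earning $n$ from the uncertain clients and $22\delta n$ from the certain ones.*

*Proof.* Take $u$ that no string refutes. Open all free sites and the $Q^2$ paid sites $(b,\sigma_u(b))$.

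Given a scenario, let $o_j$ be the actual level of each $j\in J$. The pair $(u,o)$ is valid, so its word extends to an assignment passing all tests. Serve the certain clients that agree with this assignment, one per block and one per test. They have disjoint sets of near sites, all open, and they earn $18\delta n+4\delta n$.

Each site $S_j^{o_j}$ is still unused, and it serves client $j$ with margin 1. □

**Lemma 4.** *If $\Phi$ is false, then for every design there is a scenario with at most $2\delta n$ deviations in which the net profit is at most $(\theta^*+14\delta+11\varepsilon)n$.*

*Proof.* Say that the design *follows* $u$ if, for more than two thirds of the blocks $b$, the only open paid site of $b$ is $(b,\sigma_u(b))$. By Lemma 1.1, it follows at most one string.

If it follows some $u$, choose $a$ refuting $u$. Otherwise, choose any $a$. Consider the scenario $\xi_a$, with all certain clients nominal. By (5), it has at most $2\delta n$ deviations. Fix an optimal recourse.

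For a block $b$, let $M_b$ be the total margin of its uncertain clients and label clients, minus the setup costs of its open paid sites, minus $10\delta B$. If a fraction $\tau$ of the tests have a served client, the net profit is

$$\sum_bM_b+10\delta n+4\delta\tau n.\tag{7}$$

Call a block *good* if exactly one of its paid sites is open and one of its label clients is served. Call it *bad* otherwise. There are three possibilities.

- *The block is good.* Let $(o_j)_{j\in b}$ be the levels in the served label. Client $j$ can use only $S_j^{o_j}$, so
$$M_b\le\sum_{j\in b}\gamma(o_j,\xi_a(j))\le B.\tag{8}$$
- *A label client is served and at least two paid sites are open.* Each uncertain client again earns at most 1. Hence $M_b\le(1+18\delta-16\delta-10\delta)B=(1-8\delta)B$.
- *No label client is served.* An uncertain client receives at most $d^-$ units of margin $1/d^-$, and its other units have margin at most $1/d^0$. It earns at most $1+(d^+-d^-)/d^0=1+2\delta$. Hence $M_b\le(1+2\delta-10\delta)B=(1-8\delta)B$.

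Every block therefore has $M_b\le B$, and every bad block has $M_b\le(1-8\delta)B$. If at least a quarter of the blocks are bad, or if $\tau\le1/2$, then (7) is at most $(1-2\delta)n+14\delta n$. Since $1-2\delta<\theta^*$, the claim holds in these cases.

Assume now that more than three quarters of the blocks are good and that $\tau>1/2$. The assertions of the served certain clients are consistent. They extend to an assignment passing more than half of the tests. By Lemma 2, this assignment agrees with the word of a valid pair $(u',o')$ outside at most $\varepsilon Q^2$ blocks.

In a good block, the symbol of the served label is that of the only open paid site. Since $3/4-\varepsilon>2/3$, the design follows $u'$, and so $a$ refutes $u'$. By validity, $o'$ does not detect $a$.

We compare $M_b$ with $\sum_{j\in b}\gamma(o'_j,\xi_a(j))$. For a bad block, $M_b$ is at most this sum by Lemma 1.2. For a good block whose served label agrees with the word of $(u',o')$, the same holds by (8). At most $\varepsilon Q^2$ blocks remain, and each exceeds the sum by at most $B$. Lemma 1.3 now gives

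$$\sum_bM_b\le\sum_{j\in J}\gamma(o'_j,\xi_a(j))+\varepsilon n\le(\theta^*+11\varepsilon)n.$$

Substituting this bound in (7) proves the claim. □

### 3.3 Proof of the lower bounds

*Proof of Theorem 3.* Set $\Gamma=|V_2|$. Adding one large constant to all prices and all transportation costs leaves every margin unchanged. It brings all transportation costs within a factor 2 of each other, so that they extend to a metric.

If $\Phi$ is false, Lemma 4 shows that every estimate, uniform or not, is at most

$$(\theta^*+14\delta+11\varepsilon)n.\tag{9}$$

1. If $\Phi$ is true, Lemma 3 shows that every $\theta$-estimate is at least $(\theta+14\delta)n$. This exceeds (9) when $11\varepsilon<\theta-\theta^*$.

2. If $\Phi$ is true, Lemma 3 shows that every uniform $\theta$-estimate is at least $(\theta(1+22\delta)-8\delta)n$. This exceeds (9) when $11\varepsilon<(\theta-\bar\theta)(1+22\delta)$.

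3. Let $\varphi$ be independent of $u$, so that deciding $\Phi$ is $\Pi_2^p$-complete [16]. Keep only the free sites and the paid sites $(b,\sigma_u(b))$ for $u=0$, and remove all setup costs. Opening every site is now optimal. By Lemma 3, the optimal value is at least $(1+22\delta)n$ if $\Phi$ is true. This design originally cost $8\delta n$, so by Lemma 4 the value is at most $(\theta^*+22\delta+11\varepsilon)n$ if $\Phi$ is false. With $\varepsilon$ as in part 2, the ratio of the second bound to the first is less than $\theta$. □

**Corollary 1.** *Fix a rational $\delta\in(0,1)$. Deciding whether $\mathrm{opt}_1(\Gamma)$ is at least a given number is $\Sigma_3^p$-complete. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an oracle in $\Sigma_2^p$ computes a $\theta$-estimate for a fixed $\theta>\theta^*$.*

*Proof.* The decision problem asks for a design such that every scenario admits a sufficiently profitable set of served clients. The profit of a given set is the value of a linear program, so the problem lies in $\Sigma_3^p$. Hardness follows from the reduction above with $\theta=1$. An algorithm as described would give $\Sigma_3^p\subseteq\mathrm P^{\Sigma_2^p}$. □

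Corollary 1 applies to every MILP constructed in polynomial time, and to every polynomial-time method that calls a MILP solver. By the first part of the proof of Theorem 2, it also applies to every polynomial-time reformulation with binary designs, bounded mixed-binary linear recourse and affine cost uncertainty over a polytope given by inequalities.

**Remark 2.** By Lemma 4, the reduction works for every budget $\Gamma\ge\lfloor2\delta n\rfloor$. The budget does have to grow with the instance: for constant $\Gamma$, listing all scenarios gives an exact MILP of polynomial size.

## 4 Conclusion

We studied how much further the reformulation of [12] can be simplified. Relaxing the uncertainty set of a penalty-free variant gives a single MILP, at the price of a discount $(1+\delta)/(1+3\delta+\delta^2)$ on the margins of uncertain clients and of an enlarged budget. Any milder discount is $\Sigma_3^p$-hard to achieve, however much the budget is enlarged. Unless the polynomial hierarchy collapses, an exact polynomial-time reformulation of this problem therefore needs all three levels.

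When all margins are discounted, we located the threshold only between $\theta^*(\delta)$ and $\theta^*(\delta)+44\delta^2$. Its exact value remains open.
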